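# From one half to Goemans–Williamson: stochastic continuation versus simulated annealing on instances of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic continuation (SC) is simulated annealing (SA) with an energy, and possibly a communication mechanism, that change during the run. We show that this freedom changes what can be achieved in polynomial time. First, for weighted Max-Cut, single-spin SA started from a uniformly random state has worst-case approximation ratio 1/2 in subexponential time, whatever the cooling schedule. Second, we keep the same $n$ binary spins, moves and interaction graph, and only modulate the couplings and fields by random labels drawn independently of the instance. After $O_\varepsilon(n^2)$ steps, the expected cut is at least $0.878\ldots-\varepsilon$ times the optimum on every graph whose maximum degree is large and comparable to its average degree. Both results extend to Ising problems with fields, and together they give an exponential separation on a common family of instances. Finally, for every constraint satisfaction problem, an SC algorithm with local energies and no auxiliary variables attains the ratio of the basic semidefinite relaxation in expectation, up to an additive error $\varepsilon n$, on instances in which each variable carries weight at most one and each pair of variables carries little weight. Under the Unique Games Conjecture, beating these ratios on such instances is NP-hard.

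**Keywords** Combinatorial optimization · Simulated annealing · Stochastic continuation · Markov chains · Max-Cut · Approximation algorithms

## 1 Introduction

### 1.1 Background

The classical theory of simulated annealing (SA) fixes an energy landscape and lets the number of steps tend to infinity. It characterizes the convergent cooling schedules [9], identifies the best convergence speed exponent [5], and describes the effect of energy transformations on this exponent [6].

Stochastic continuation (SC), developed by Robini and Magnin [22] and by Robini and Reissman [23], allows the energy and the communication mechanism to depend on the temperature. The main theorem of [23] states that SC can come arbitrarily close to the best exponent of SA, with no condition on how the energy approaches its limit. The purpose of SC, however, is to do better than SA, and the evidence for this in [23] is experimental. It leaves open how much a changing energy can gain on large instances, when there is no time to reach equilibrium.

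Polynomial-time guarantees for annealing are scarce. There are lower bounds for matchings [24], cliques [11] and independent sets [7]. On the positive side, Liu et al. [15] showed that chains that have not mixed can still be analyzed. For instance, they obtain cuts of relative size $1/2+\Omega(D^{-1/2})$ in triangle-free graphs of maximum degree $D$. Modified objective functions are also known to improve local search [12, 19].

The benchmark is set by semidefinite programming (SDP). It gives the ratio $\alpha_{\rm GW}=0.878\ldots$ for Max-Cut [8]. For a general constraint satisfaction problem (CSP) $\Lambda$, it gives any ratio below the integrality ratio $\alpha_\Lambda$ of the basic relaxation [20, 21]. Exceeding these constants is NP-hard under the Unique Games Conjecture [13, 17, 20]. Proofs of this conjecture and of the Max-Cut bound were recently announced [18].

### 1.2 Contributions of the paper

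We scale the weights so that each variable carries total weight at most one, and we call an instance *diffuse* if each pair of variables carries little weight. Regular graphs of large degree are the basic example. Our guarantees hold on diffuse instances, in expectation, and with an additive error $\varepsilon n$. This class is as hard to approximate as the general problem (Remark 2).

#### 1.2.1 Annealing versus continuation

Theorem 1 gives weighted Max-Cut instances, and diffuse Ising instances, on which single-spin SA from a uniformly random state stays below $1/2+\varepsilon$ times the optimum for an exponentially long time. The temperature may be chosen adaptively and with full knowledge of the instance. The closest earlier result is the lower bound of [7] for independent sets, which also covers adaptive schedules.

Theorem 2, our main result, states that a three-stage SC algorithm with the same moves attains $\alpha_{\rm GW}$ on all sufficiently diffuse Ising instances in $O_\varepsilon(n^2)$ steps. In each stage, the coupling between spins $i$ and $j$ is multiplied by $\langle g_i,g_j\rangle$, where the vectors $g_i$ are drawn without looking at the instance.

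Local dynamics are known to solve semidefinite relaxations when each variable is replaced by a vector, which is rounded afterwards [4, 14, 16, 26]. Vector spins are also used in annealing heuristics [25]. Here the chain has one bit per vertex, and its state is the output. The point is that this chain solves the relaxation although it has no room to store a solution of it. To our knowledge, no such guarantee was known for a Metropolis chain on the original state space.

The proof borrows the entropy argument for locally stationary distributions from [15], a spectral covering argument of the kind used in [1], and the averaging over tangent directions from [16]. That Gaussian patterns give binary spins a continuous symmetry was observed for the Hopfield model in [3]. The main new step is a second-order optimality condition for the vectors that the binary chain represents implicitly (Lemma 4).

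#### 1.2.2 General constraint satisfaction problems

Theorem 3 extends the guarantee to every CSP, with ratio $\alpha_\Lambda$, again on diffuse instances and on the problem's own state space. The algorithm has a bounded number of stages. Its energies are local but no longer linear in the instance, and its communication mechanism changes from stage to stage.

### 1.3 Outline

Section 2 sets the notation and proves the lower bound for SA. Section 3 introduces the modulated energies and analyzes the corresponding chain. Sections 4 and 5 treat Ising problems and general CSPs. Section 6 concludes.

## 2 Simulated annealing

### 2.1 Fundamentals

Let $\mathcal A$ be a finite alphabet with at least two letters. Let $\Lambda$ be a finite set of nonzero payoff functions $P:\mathcal A^r\to[0,1]$, where the arity $r\ge1$ may depend on $P$. An instance on $\Omega=\mathcal A^n$ is a finite list of constraints $c$. Each consists of a payoff $P_c\in\Lambda$, a tuple of distinct variables, and a weight $w_c>0$. We put

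$$\mathrm{val}(x)=\sum_c w_cP_c(x_c),\qquad \mathrm{opt}=\max_{x\in\Omega}\mathrm{val}(x),\qquad U=-\mathrm{val}.$$

The instance is *normalized* if $\sum_{c\ni i}w_c\le1$ for all $i$. In that case $\sum_cw_c\le n$, and changing one variable changes val by at most one. For $\delta\in(0,1]$, the instance is *$\delta$-diffuse* if it is normalized, $n\ge1/\delta$, and

$$\sum_{c\ni i,j}w_c\le\delta\qquad\text{for all }i\ne j .$$

An *Ising instance* has $\mathcal A=\{\pm1\}$ and payoffs $(1\pm x_ix_j)/2$ and $(1\pm x_i)/2$. Collecting the signed weights into a symmetric matrix $W$ and a vector $b$, we have

$$\mathrm{val}(x)=\frac12\sum_cw_c+\frac14\Big(\sum_{i,j}W_{ij}x_ix_j+2\sum_ib_ix_i\Big).\tag{1}$$

Max-Cut uses only the payoff $(1-x_ix_j)/2$. A simple graph of maximum degree $D$, with edge weights $1/D$, is $(1/D)$-diffuse.

A Metropolis step with energy $U$ and inverse temperature $\beta$ draws a candidate $y$ from a communication matrix $\theta(x,\cdot)$ and accepts it with probability $\exp(-\beta(U(y)-U(x))^+)$. The *standard communication* picks a variable uniformly at random and proposes a uniformly random letter for it. Throughout, SA uses the energy $U$ and the standard communication.

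We will use the familiar fact that annealing at low temperature does not spoil a good initial state.

**Proposition 1** *If $(X_t)$ is an SA chain with a deterministic non-decreasing schedule $\beta_t\ge\beta>0$, then $\mathbb E\,\mathrm{val}(X_t)\ge\mathbb E\,\mathrm{val}(X_0)-n\ln|\mathcal A|/\beta$ for all $t$.*

*Proof* For a law $\nu$ with entropy $\mathrm{Ent}(\nu)$, consider $\mathbb E_\nu U+(\ln|\Omega|-\mathrm{Ent}(\nu))/\beta_t$. This quantity lies between $\mathbb E_\nu U$ and $\mathbb E_\nu U+\ln|\Omega|/\beta$, and it does not increase when $\beta_t$ increases. Up to a constant, it is $1/\beta_t$ times the relative entropy of $\nu$ with respect to the Gibbs measure. Hence a Metropolis step does not increase it either. □

### 2.2 A lower bound for all cooling schedules

A uniformly random state of an Ising instance has expected value at least $\mathrm{opt}/2$. In the worst case, annealing does not improve on this ratio.

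**Theorem 1** *For every $\varepsilon\in(0,1)$ there are $c>0$ and two infinite families of normalized instances with $\mathrm{opt}\ge cn$, namely*

*(a) weighted Max-Cut instances, and*

*(b) $(cn)^{-1}$-diffuse Ising instances,*

*with the following property. Let SA start from a uniformly random state, and let each $\beta_t\in[0,\infty]$ be any function of the instance and the past trajectory. Then*

$$\mathbb P\Big(\max_{t\le\exp(cn)}\mathrm{val}(X_t)>(\tfrac12+\varepsilon)\,\mathrm{opt}\Big)\le\exp(-cn).$$

*Proof* Fix an integer $L$ such that $\eta:=8/\sqrt L\le\varepsilon/3$, and let $m$ be a large even integer. The variables are split into two sides. Each side consists of $L$ blocks, at levels $l=0,\dots,L-1$. A block at level $l$ has $3^lm$ variables, each of mass $d_i=3^{-l}$. Thus $n=(3^L-1)m$.

Any two variables on opposite sides are joined by the constraint $x_i\ne x_j$, with weight $d_id_j/(Lm)$. These constraints have total weight $Lm$ and can all be satisfied. Each variable also belongs to one *extra* constraint, of weight $\eta d_i$:

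- in family (a), it is $x_i\ne x_{i'}$, where $i\leftrightarrow i'$ is a perfect matching within each block;
- in family (b), it is $x_i=s_i$, where the signs $s_i$ sum to zero in each block.

Halving the weights gives the stated normalization and diffuseness. Since this only rescales $\beta$, we work with the weights above.

Let $Z\in\mathbb R^{2L}$ be the vector of mean spins of the blocks, and let $M_+$ and $M_-$ be the averages of its coordinates over the two sides. If $|Z|\le4$ in Euclidean norm, then $|M_\pm|\le\eta/2$, and

$$\mathrm{val}\le Lm\Big(\frac{1-M_+M_-}2+2\eta\Big)\le(\tfrac12+\varepsilon)\,\mathrm{opt}.$$

It therefore suffices to show that the chain stays in $\{|Z|\le4\}$.

Consider a state in this set and any $\beta$. Put $p_l=\exp(-\beta\eta3^{-l}/2)$ for $l\ge-1$. Flipping $x_i$ changes the value of the constraints between the two sides by at most $\eta d_i/2$. So its acceptance probability $a_i$ equals 1 if the extra constraint of $i$ is violated. Otherwise $a_i\in[p_{l-1},p_l]$, where $l$ is the level of $i$.

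For a block $B$ at level $l$, the expected increment of $Z_B$ is $-\frac1{n|B|}\sum_{i\in B}a_ix_i$. Replace $a_i$ by $p_l$ wherever the extra constraint is satisfied. In case (a), the satisfied variables cancel in pairs, and the average of $a_ix_i$ becomes $Z_B$. In case (b), $a_ix_i$ becomes $\frac{1+p_l}2x_i-\frac{1-p_l}2s_i$, whose average is $\frac{1+p_l}2Z_B$. In both cases,

$$\mathbb E\,\Delta Z_B=-\frac1n(\varrho_BZ_B+R_B),\qquad\varrho_B\ge\tfrac12,\qquad|R_B|\le p_l-p_{l-1}.$$

The bounds on $R_B$ telescope over the levels, so $|R|\le\sqrt2$ at every temperature. For $3\le|Z|\le4$ and $m$ large, it follows that

$$\mathbb E\,\Delta|Z|^2\le-\frac2n\Big(\frac{|Z|^2}2-\sqrt2\,|Z|\Big)+\frac4{m^2}\le-\frac1{4n}.$$

Moreover, $|Z|^2$ changes by at most $4/m$ per step. Hence, for some $c_1>0$ depending only on $L$, the process $\exp(c_1n|Z|^2)$ has non-positive drift on $\{3\le|Z|\le4\}$. One step from $\{|Z|<3\}$ leads to $|Z|^2\le10$.

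Stop the chain when $|Z|>4$. If $|Z|\le3$ initially, then $\mathbb E\exp(c_1n|Z|^2)\le(t+1)\exp(10c_1n)$ at time $t$. The probability of having stopped by time $t$ is thus at most $(t+1)\exp(-6c_1n)$. By Hoeffding's inequality, the initial condition fails with probability exponentially small in $n$. Taking $c$ small enough completes the proof. □

## 3 Stochastic continuation

### 3.1 Definition and basic idea

We describe an SC algorithm as a finite sequence of stages. Each stage is a run of Metropolis steps with its own energy, communication matrix and temperature, and the last stage is SA on $U$. Only the product of energy and inverse temperature matters. After rescaling the energies, we may therefore take the inverse temperatures to be increasing, which gives an SC algorithm in the sense of [23].

The energies must be restricted in some way, since one could otherwise compute a solution beforehand and write it into the energy. Ours are obtained by attaching random labels to the spins. We give the construction for matrix-valued couplings, which are needed in Sect. 5. For Ising problems, take $d=1$.

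Fix integers $d\ge1$ and $k\ge2$, and numbers $p,\tau\in(0,1]$. Let $\mathcal H=\mathbb R^{d\times k}$, with the Frobenius inner product and norm $|\cdot|$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

A *$\delta$-system* on $n\ge1/\delta$ sites consists of vectors $b_i\in\mathbb R^d$ with $|b_i|\le1$ and matrices $W_{ij}=W_{ji}^\top\in\mathbb R^{d\times d}$ whose operator norms $\omega_{ij}$ satisfy

$$\omega_{ii}=0,\qquad\omega_{ij}\le\delta,\qquad\sum_j\omega_{ij}\le1 .$$

For $Y\in\mathcal H^n$, put $(WY)_i=\sum_jW_{ij}Y_j$ and $\|Y\|_1=\sum_i|Y_i|$. The operator $W$ is symmetric, and it is a contraction for $\|\cdot\|_1$ and for the Euclidean norm $\|\cdot\|_2$. With $\bar b_i=b_ie_1^\top$, define

$$Q(Y)=\langle Y,WY\rangle+2\langle\bar b,Y\rangle,\qquad Q^*=\max\big\{Q\big((y_ie_1^\top)_i\big):y_i\in\mathbb R^d,\ |y_i|\le1\big\}.$$

Given labels $\ell_i=(g_i,\gamma_i)\in\mathcal H\times\mathbb R$, the *modulated energy* and the *local fields* on $\{\pm1\}^n$ are

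$$U^\ell(x)=-\frac12Q\big((g_ix_i)_i\big)-\tau\sum_i\gamma_ix_i,\qquad h_i(x)=\sum_jW_{ij}g_jx_j+\bar b_i.\tag{2}$$

The field $h_i$ does not depend on $x_i$, and the part of $U^\ell$ that involves $x_i$ is $-x_i(\langle g_i,h_i\rangle+\tau\gamma_i)$.

**The relaxation stage.** Draw the labels independently. A label is zero with probability $1-p$. Otherwise it is uniform on the sphere of radius $\rho$ in $\mathcal H\times\mathbb R$, and we call the site an *impurity*. The radius $\rho\ge1$ is chosen so that $\mathbb E|\gamma_i|=1$. Draw $T$ uniformly from $\{0,\dots,\lceil n^2/\delta\rceil-1\}$. From any given initial state, perform $T$ Metropolis steps with energy $U^\ell$, standard communication and inverse temperature $\beta$. We denote the final state by $X$ and write $h_i=h_i(X)$.

Put

$$\lambda(h)=\sqrt{\tau^2+|h|^2},\qquad u(h)=h/\lambda(h).$$

The idea is as follows. At low temperature, $x_j$ is essentially the sign of $\langle g_j,h_j\rangle+\tau\gamma_j$, so the average of $g_jx_j$ over the label of $j$ is close to $u(h_j)$. A site feels only a sum over many neighbors, and hence it cannot tell $g_jx_j$ from $u(h_j)$. The spins thus behave collectively like the vectors $u(h_j)$, and for large $k$ the landscape of $Q$ on these vectors has no poor local maxima. The next proposition makes this precise.

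In the rest of this section, $C$ denotes constants that depend only on $d,k,p,\tau,\beta$ and on the bounds assumed for test functions. We write $o(n)$ for $n$ times a quantity that tends to zero with $\delta$ when these are fixed, uniformly in $n$, the system and the initial state.

**Proposition 2** *If $\beta\ge2/\tau$, then for every $\delta$-system,*

$$\mathbb E\,Q\big((u(h_i))_i\big)\ge Q^*-\Big(4\tau+\frac{12}k+\frac4{\beta\tau}\Big)n-o(n).$$

### 3.2 Finite-time analysis

Let $m(\ell,h)=\tanh\beta(\langle g,h\rangle+\tau\gamma)$ and $m_i=m(\ell_i,h_i)$. Under the Gibbs measure, $m_i$ would be the conditional mean of spin $i$. The actual discrepancy is

$$r_i=\mathbb E\big[X_i\,\big|\,\text{labels},\,T,\,(X_j)_{j\ne i}\big]-m_i .$$

**Lemma 1** $\sum_i\mathbb E\,r_i^2\le C\delta$.

*Proof* Fix the labels. Let $\mu$ be the Gibbs measure, $\nu_t$ the law at time $t$, and $H_t$ the relative entropy of $\nu_t$ with respect to $\mu$. Then $H_0\le Cn$.

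Given the other spins, a step at site $i$ is a two-state chain whose flip probabilities add up to a number in $[\frac12,1]$. It therefore resamples $x_i$ from the conditional Gibbs law with probability at least $\frac12$, and otherwise leaves it unchanged. By the chain rule and convexity, this step removes at least half of the conditional relative entropy at $i$. By Pinsker's inequality, the latter is at least $\frac12\mathbb E[r_i^2\mid T=t]$. Using convexity again,

$$H_t-H_{t+1}\ge\frac1{4n}\sum_i\mathbb E[r_i^2\mid T=t].$$

Summing over the $\lceil n^2/\delta\rceil$ values of $t$ gives the result. □

For a function $G$ of the labels and the state, put $D_iG=\frac12(G|_{x_i=1}-G|_{x_i=-1})$. Then $G=G^\circ+(x_i-m_i)D_iG$, where $G^\circ$ does not depend on $x_i$ and $|G^\circ|\le|G|+2|D_iG|$. The conditional mean of $(X_i-m_i)^2$ is $1-m_i^2-2m_ir_i$. This gives an approximate integration by parts formula:

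$$\Big|\mathbb E[(X_i-m_i)G]-\mathbb E[(1-m_i^2)D_iG]\Big|\le\mathbb E\big[|r_i|\,(|G|+4|D_iG|)\big].\tag{3}$$

The state depends on the labels, so averaging over them requires a uniform estimate. All field configurations belong to the deterministic set

$$\mathcal K=\{WY+\bar b:\ \max_i|Y_i|\le\rho\}.$$

We call a family of functions of a label and of one or two fields *tame* if the functions are bounded and Lipschitz in the fields on the ball of radius $\rho+1$, uniformly in the site and the label. We write $\mathbb E_\ell$ for the average over the label with the fields held fixed.

**Lemma 2** *For i.i.d. labels of any law and any tame real-valued family $(\Phi_i)$,*

$$\mathbb E\sup_{h,h'\in\mathcal K}\Big|\sum_i\big(\Phi_i(\ell_i,h_i,h_i')-\mathbb E_\ell\Phi_i(\ell,h_i,h_i')\big)\Big|=o(n).$$

*Proof* The squared Hilbert–Schmidt norm of $W$ on $\mathcal H^n$ is at most $kd\delta n$. Hence at most $kd\sqrt\delta\,n$ eigenvalues exceed $\delta^{1/4}$ in modulus. Discretizing the ball of radius $\rho\sqrt n$ in the span of the corresponding eigenvectors, we obtain a net of $\mathcal K$ with mesh $C\delta^{1/4}\sqrt n$ in $\|\cdot\|_2$ and log-cardinality at most $C\sqrt\delta\,n\ln(2/\delta)$.

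Moving $h$ and $h'$ to the net changes the sum by at most $C\delta^{1/4}n$. By Hoeffding's inequality, the expected maximum over pairs of net points is at most $C\big(n+\sqrt\delta\,n^2\ln(2/\delta)\big)^{1/2}$. Both bounds are $o(n)$, since $n\ge1/\delta$. □

For random elements of $\mathcal H^n$, write $Y\approx Y'$ if $\mathbb E\|W(Y-Y')\|_1=o(n)$. If their entries are bounded by $C$, this implies $\mathbb E|\langle Y,WY\rangle-\langle Y',WY'\rangle|=o(n)$.

**Lemma 3** *Let $A_i=A_i(\ell_i,h_i)$, where the family is tame and $\mathcal H$-valued. Then*

*(i) $\big((X_i-m_i)A_i\big)_i\approx0$;*

*(ii) $(A_i)_i\approx\big(\mathbb E_\ell A_i(\ell,h_i)\big)_i$.*

*Proof* (i) Put $f_j=(x_j-m_j)A_j$ and $F_i=(Wf)_i$. We have $|D_jf_j|\le C$, and $|D_jf_l|\le C\omega_{lj}$ for $l\ne j$. Hence $|F_i|\le C$ and $|D_jF_i|\le C\delta$. Apply (3) at site $j$ with $G=\langle W_{ij}A_j,F_i\rangle$, and sum over $j$:

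$$\mathbb E|F_i|^2\le C\delta+C\sum_j\omega_{ij}\mathbb E|r_j| .$$

By Lemma 1, the sum over $i$ is $o(n)$. The claim follows from the Cauchy–Schwarz inequality.

(ii) We have $\|WY\|_1=\sup_{|s_i|\le1}\langle Ws,Y\rangle$, and $Ws+\bar b\in\mathcal K$. Apply Lemma 2 to $\Phi_i=\langle h_i'-\bar b_i,A_i(\ell,h_i)\rangle$. □

Define

$$v(h)=\mathbb E_\ell[g\,m(\ell,h)],\qquad M(h)=\nabla v(h)=\beta\,\mathbb E_\ell\big[(1-m(\ell,h)^2)\,g\otimes g\big],$$

and write $v_i=v(h_i)$. Lemma 3 gives $(g_iX_i)\approx(g_im_i)\approx(v_i)$, which is the first-order condition

$$\mathbb E\|h-Wv-\bar b\|_1=o(n).\tag{4}$$

This condition also holds at saddle points. To exclude them, we use the fact that a second moment is nonnegative.

**Lemma 4** *Let $\zeta_i:\mathcal H\to\mathcal H$ be deterministic maps that are bounded by $C$ on the ball of radius $\rho+1$, together with their first two derivatives. Put $\zeta=(\zeta_i(h_i))_i$ and $z=(M(h_i)\zeta_i(h_i))_i$. Then*

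$$\mathbb E\langle z,Wz\rangle\le\mathbb E\langle z,\zeta\rangle+o(n).$$

*Proof* Let $c_i=\langle g_i,\zeta_i(h_i)\rangle$, $f_i=c_i(x_i-m_i)$ and $F=\sum_if_i$, so that $|D_iF|\le C$. Put $\sigma^2=\mathbb EF^2$. Apply (3) with $G=c_iF$ and sum over $i$. Lemma 1 gives $\sum_i(\mathbb Er_i^2)^{1/2}\le C\sqrt{\delta n}$, and $\delta n\ge1$. Therefore

$$\mathbb E\sum_ic_i(1-m_i^2)D_iF\ \ge\ \sigma^2-C\sqrt{\delta n}\,(\sigma+1)\ \ge\ -C\delta n.\tag{5}$$

Let $\hat z_i=\beta c_i(1-m_i^2)g_i$, whose label average is $z_i$. We have $D_if_i=c_i$. For $j\ne i$, the function $f_j$ depends on $x_i$ only through $h_j$, so Taylor's formula gives

$$D_if_j=\big\langle(x_j-m_j)\nabla c_j-\hat z_j,\ W_{ji}g_i\big\rangle+O(\omega_{ij}^2),$$

where the gradient is taken with respect to $h_j$. Since $\sum_{i,j}\omega_{ij}^2\le\delta n$, multiplying (5) by $\beta$ yields

$$\mathbb E\Big[\langle\hat z,\zeta\rangle-\langle\hat z,W\hat z\rangle+\big\langle\hat z,\,W\big((X_j-m_j)\nabla c_j\big)_j\big\rangle\Big]\ge-C\delta n .$$

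The third term is $o(n)$ by Lemma 3(i). We may replace $\hat z$ by $z$ at a cost $o(n)$, by Lemma 2 in the first term and by Lemma 3(ii) in the second. □

*Proof of Proposition 2* The law of the labels is rotation invariant, and hence

$$v(h)=a(\lambda)\,u(h),\qquad a(\lambda)=\mathbb E[\gamma\tanh(\beta\lambda\gamma)],\qquad\lambda=\lambda(h).$$

The function $a$ is smooth, increasing and concave on $[0,\infty)$, with $a(0)=0$. Since $t(1-\tanh t)\le1$ for $t\ge0$, we have

$$0\le1-a(\lambda)\le\frac1{\beta\lambda}\le\frac12 .\tag{6}$$

Put $\kappa=\lambda/a(\lambda)$, so that $h=\kappa v$. Differentiation gives

$$\kappa M=I-\vartheta\,u\otimes u,\qquad\vartheta=1-\lambda a'(\lambda)/a(\lambda)\in[0,1].$$

A subscript $i$ will denote evaluation at $h_i$.

Let $s_i=s_i(h_i)\in\mathbb R^d$, where the maps $s_i(\cdot)$ satisfy the bounds of Lemma 4. For $l=1,\dots,k$, apply that lemma to $\zeta_i^l=\kappa_is_ie_l^\top$. Then

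$$z_i^l=s_ie_l^\top-\vartheta_i\,(u_i^\top s_i)_l\,u_i,\qquad\langle z_i^l,\zeta_i^l\rangle\le\kappa_i|s_i|^2 .$$

Expanding $\sum_l\langle z_i^l,W_{ij}z_j^l\rangle$ gives $k\langle s_i,W_{ij}s_j\rangle$ and three other terms. Since $|u_i|\le1$, each of these is at most $\omega_{ij}|s_i||s_j|$ in modulus. Averaging over $l$, we obtain

$$\mathbb E\sum_{i,j}\langle s_i,W_{ij}s_j\rangle\le\mathbb E\sum_i\Big(\kappa_i+\frac3k\Big)|s_i|^2+o(n).\tag{7}$$

Let $(y_i)$ attain $Q^*$, and put $\Delta_i=y_ie_1^\top-v_i$, so that $|\Delta_i|\le2$. We have

$$Q^*-Q(v)=2\langle Wv+\bar b,\Delta\rangle+\langle\Delta,W\Delta\rangle .$$

Use (4) for the first term. For the second, apply (7) to each of the $k$ columns of $\Delta$. This gives

$$Q^*-\mathbb EQ(v)\le\mathbb E\sum_i\kappa_i\big(2\langle v_i,\Delta_i\rangle+|\Delta_i|^2\big)+\frac{12n}k+o(n).$$

The expression in parentheses equals $|y_i|^2-|v_i|^2\le2(1-|v_i|)$. By (6), $\kappa-\lambda\le2/\beta\le\tau$, and so $2\kappa(1-|v|)=2(\kappa-|h|)\le4\tau$. Finally, $|Q(u)-Q(v)|\le4\|u-v\|_1\le4n/(\beta\tau)$, again by (6). □

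## 4 Application to Max-Cut and Ising problems

### 4.1 Specification of the algorithm

For a $\delta$-diffuse Ising instance, the pair $(W,b)$ in (1) is a $\delta$-system with $d=1$. The energy (2) reads

$$U^\ell(x)=-\sum_{i<j}W_{ij}\langle g_i,g_j\rangle x_ix_j-\sum_i\big(b_i\langle g_i,e_1\rangle+\tau\gamma_i\big)x_i .$$

All three stages use this energy and the standard communication. The energy changes only through the labels, which are independent of the instance.

1. Run the relaxation stage of Sect. 3.1.
2. Draw a standard Gaussian vector $\xi\in\mathbb R^k$ and replace its first coordinate by its absolute value. Draw independent standard Gaussian variables $N_1,\dots,N_n$. The impurities keep their labels, and every other site gets the label $\iota\cdot(\xi,N_i)$, where $\iota\in(0,1]$ is small. Perform $Kn$ steps at inverse temperature $\beta$.
3. Give every site the label $(e_1,0)$, so that $U^\ell$ is $2U$ plus a constant. Continue with any deterministic non-decreasing schedule $\beta_t\ge\beta$.

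### 4.2 Performance guarantee

**Theorem 2** *For every $\varepsilon>0$, the parameters $k,p,\tau,K,\iota,\beta,\delta$ can be chosen as functions of $\varepsilon$ alone so that the following holds. For every $\delta$-diffuse Ising instance and every initial state, the first two stages take $O_\varepsilon(n^2)$ steps, and at every time of the third stage the state $X$ satisfies*

$$\mathbb E\,\mathrm{val}(X)\ge\alpha_{\rm GW}\,\mathrm{opt}-\varepsilon n .$$

*Proof* Let $h_i$ be the fields at the end of the first stage, let $u_i=u(h_i)$, and put

$$\tilde x_i=\mathrm{sign}\big(\langle\xi,h_i\rangle+\tau N_i\big),$$

with $\mathrm{sign}(0)=1$. We first show that $\tilde x$ is a good state, and then that the second stage ends close to it.

*Step 1.* Complete each $u_i$ to a unit vector by adding a component $\tau/\lambda(h_i)$ in a new direction of its own. Given the first stage, $\tilde x$ is the random hyperplane rounding of these unit vectors, oriented so that $e_1$ is rounded to $+1$. A random hyperplane separates two unit vectors with inner product $s$ with probability $\arccos(s)/\pi$, and $\arccos(s)/\pi\ge\alpha_{\rm GW}(1-s)/2$ on $[-1,1]$ [8]. Using this inequality for $s$ and $-s$, we get

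$$\mathbb E\,\mathrm{val}(\tilde x)\ge\alpha_{\rm GW}\Big(\frac12\sum_cw_c+\frac14\mathbb EQ(u)\Big).$$

By (1) and Proposition 2,

$$\mathbb E\,\mathrm{val}(\tilde x)\ge\alpha_{\rm GW}\,\mathrm{opt}-\Big(\tau+\frac3k+\frac1{\beta\tau}\Big)n-o(n).\tag{8}$$

*Step 2.* Fix $B\ge\rho$, assume that $\iota\le1/B$, and condition on a value of $\xi$ with $|\xi|\le B$. Below, $C_0$ denotes constants that depend only on $k,p,\tau,B$. In particular, they do not depend on $\beta$, $\iota$ or $K$. The $o(n)$ terms may now also depend on $\iota$ and $B$.

Include $N_i$ in the label of $i$, and define

$$\psi_i(h)=\begin{cases}\langle g_i,h\rangle+\tau\gamma_i&\text{if $i$ is an impurity,}\\ \langle\xi,h\rangle+\tau N_i&\text{otherwise,}\end{cases}\qquad\hat x_i=\mathrm{sign}\,\psi_i(h_i).$$

Each $\psi_i$ is $B$-Lipschitz. For fixed $h$, the variable $\psi_i(h)$ has a density bounded by $C_0$, because $k\ge2$ and $\tau>0$.

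Let $X^t$ and $h^t\in\mathcal K$ be the state and the fields after $t$ steps of the second stage. Let $a_t$ be the expected number of impurities with $X_i^t\ne\hat x_i$, and let $a'_t$ be the same quantity for the other sites. Since $W$ contracts $\|\cdot\|_1$,

$$\mathbb E\|h^t-h\|_1\le2\rho(a_t+a_0)+\iota Bn .\tag{9}$$

For an impurity, the conditional probability that $X^0_i\ne\hat x_i$ is at most

$$\tfrac12(1-|m_i|+|r_i|)\le\exp(-2\beta|\psi_i(h_i)|)+|r_i| .$$

Lemmas 1 and 2 and the density bound give $a_0\le C_0n/\beta+o(n)$.

Call $i$ *doubtful* at time $t$ if $|\psi_i(h_i)|\le B|h_i^t-h_i|+\iota$. The indicator of this event is at most

$$\Big(1-\iota^{-1}\big(|\psi_i(h_i)|-B|h_i^t-h_i|-\iota\big)^+\Big)^+ .$$

This is a tame function of the label and the two fields, and its label average is at most $C_0(|h_i^t-h_i|+\iota)$. Take $\beta\ge 2/\tau$ so large that $1/\beta\le\iota$ and $\exp(-2\beta\iota^2)\le\iota$. Then take $\delta$ so small that the $o(n)$ terms are at most $\iota n$. By Lemma 2 and (9), the expected number of doubtful sites at time $t$ is at most $C_0(a_t+\iota n)$.

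If $i$ is not doubtful, then $\psi_i(h_i^t)$ has sign $\hat x_i$ and modulus greater than $\iota$. A move to $\hat x_i$ is then always accepted, and a move away from it is accepted with probability at most $\exp(-2\beta\iota^2)\le\iota$. Each flip is proposed with probability $1/(2n)$. Therefore

$$a_{t+1}\le a_t+\frac{C_0}n(a_t+\iota n),\qquad a'_{t+1}\le\Big(1-\frac1{2n}\Big)a'_t+\frac{C_0}n(a_t+\iota n).$$

The first inequality gives $a_t+\iota n\le C_0\exp(C_0K)\,\iota n$ for $t\le Kn$. The second then gives

$$a'_{Kn}\le\big(\exp(-K/2)+C_0\exp(C_0K)\,\iota\big)n .$$

*Step 3.* Outside the impurities, $\hat x=\tilde x$. Removing the conditioning on $\xi$, the expected Hamming distance between $X^{Kn}$ and $\tilde x$ is at most

$$\big(\mathbb P(|\xi|>B)+p+\exp(-K/2)+C_0\exp(C_0K)\,\iota\big)n .$$

This bounds the loss in expected value relative to (8). By Proposition 1, the third stage loses at most $n/\beta$. Choose first $\tau,k,p$, then $B$ and $K$, then $\iota$, then $\beta$, and finally $\delta$. In this order, the total loss can be made smaller than $\varepsilon n$. □

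**Corollary 1** *Let $\varepsilon\in(0,1)$. With suitable constant parameters, the algorithm of Sect. 4.1 reaches an expected value of at least $(\alpha_{\rm GW}-\varepsilon)\,\mathrm{opt}$ in $O(n^2)$ steps in each of the following cases:*

*(i) Max-Cut on simple graphs with maximum degree $D\ge D_0(\varepsilon,R)$ and average degree at least $D/R$, for any fixed $R$;*

*(ii) all large instances of family (b) in Theorem 1;*

*(iii) all large instances of family (a), if the matching edges are omitted from the first two energies.*

*Proof* In each case, the normalized optimum is at least a constant times $n$. Theorem 2 with a smaller $\varepsilon$ therefore gives an arbitrarily small relative error. In (iii), the omitted edges have total weight at most $(\varepsilon/3)\,\mathrm{opt}$, and Proposition 1 applies to the full energy. □

On the instances in (ii) and (iii), SA with the same moves needs exponential time to exceed $(\frac12+\varepsilon)\,\mathrm{opt}$. The gap is due to the changing energy alone.

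## 5 Application to general constraint satisfaction problems

### 5.1 The basic relaxation

Let $d=|\mathcal A|-1$, and let $y(a)$, $a\in\mathcal A$, be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. Let $\Sigma$ be the affine map on $\mathbb R^d$ such that $\Sigma(y(a))=y(a)y(a)^\top$. Then $\Sigma(0)=I/d$ and $\mathrm{tr}\,\Sigma\equiv1$.

A *vector configuration* $V$ consists of a unit vector $e$ in some $\mathbb R^N$ and matrices $V_i\in\mathbb R^{d\times N}$. Its moments on a constraint $c$ and its defect at a site $i$ are

$$\Gamma_c(V)=\big((V_ie)_{i\in c},\ (V_iV_j^\top)_{i\text{ before }j\text{ in }c}\big),\qquad\Xi(V_i)=V_iV_i^\top-\Sigma(V_ie).$$

An assignment $x$ gives the configuration $V_i=y(x_i)e^\top$. Its defects vanish, and we denote its moments by $\chi(x_c)$.

The basic relaxation maximizes $\sum_cw_c\mathbb E_{\mu_c}P_c$ over configurations with zero defects and local distributions $\mu_c$ such that $\mathbb E_{\mu_c}\chi=\Gamma_c(V)$. This is the relaxation of [20, 21], whose vectors are $(e+d\,V_i^\top y(a))/(d+1)$ in our coordinates. The constant $\alpha_\Lambda\le1$ is the infimum, over all instances, of opt divided by the value of the relaxation.

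We replace the local constraints by a penalty:

$$f_P(\Gamma)=\max_\mu\big\{\mathbb E_\mu P-L|\mathbb E_\mu\chi-\Gamma|^2\big\},\qquad\Psi(V)=\sum_cw_cf_{P_c}(\Gamma_c(V)).$$

Clearly $f_P(\chi(x))\ge P(x)$. The function $f_P$ is concave, and $f_P+L|\cdot|^2$ is convex. Hence $f_P$ is continuously differentiable and

$$f_P(\Gamma')\ge f_P(\Gamma)+\langle\nabla f_P(\Gamma),\Gamma'-\Gamma\rangle-L|\Gamma'-\Gamma|^2 .\tag{10}$$

The next lemma is a form of the robustness and rounding arguments of Raghavendra and Steurer [21]. We include a proof because we need a rule that does not depend on the instance.

**Lemma 5** *For every $\eta\in(0,1)$ there is $L$ with the following property. Given a unit vector $e\in\mathbb R^N$, let $\mathcal V$ be the set of $d\times N$ matrices whose defect is $\preceq(\eta/d)I$. There is a random map $\pi$ from $\mathcal V$ to distributions on $\mathcal A$ such that, for all $P\in\Lambda$ and $V_1,\dots,V_r\in\mathcal V$,*

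$$\mathbb E\,P(a_1,\dots,a_r)\ge\alpha_\Lambda(1-\eta)f_P(\Gamma(V_1,\dots,V_r))-\eta,$$

*where, given $\pi$, the letters $a_j\sim\pi(V_j)$ are independent.*

*Proof* Under the uniform distribution, the coordinates of $\chi$ are centered, orthogonal and nonzero. Hence the convex hull of the values of $\chi$ contains a ball of some radius $\varrho>0$ about the origin, for every arity in $\Lambda$. Take $L=(\eta\varrho)^{-2}$. We claim that for any instance and any configuration with all $V_i\in\mathcal V$,

$$\mathrm{opt}\ge\alpha_\Lambda(1-\eta)\Psi(V).\tag{11}$$

We may delete the constraints with $f_{P_c}(\Gamma_c)\le0$. For each remaining one, the maximizer $\mu$ satisfies $|\Gamma_c-\mathbb E_\mu\chi|\le\eta\varrho$. Choose $\mu'$ with $\mathbb E_{\mu'}\chi=(1-\eta)(\Gamma_c-\mathbb E_\mu\chi)/\eta$. Then $(1-\eta)\mu+\eta\mu'$ has moments $(1-\eta)\Gamma_c$ and payoff at least $(1-\eta)f_{P_c}(\Gamma_c)$.

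These moments are realized by a configuration with zero defects. Indeed, multiply $e$ and all the $V_i$ by $\sqrt{1-\eta}$, and restore $|e|=1$ with a new coordinate. Then append to each $V_i$ columns of its own that add to its Gram matrix

$$\Sigma((1-\eta)V_ie)-(1-\eta)V_iV_i^\top=(\eta/d)I-(1-\eta)\Xi(V_i)\succeq0 .$$

This proves (11).

Taking traces shows that $|V_i|^2\le2$ on $\mathcal V$, so $\mathcal V$ is compact. Choose a finite net such that moving each $V_j$ to its nearest net point changes every $f_P(\Gamma)$ by at most $\eta$. Consider the following game. One player picks a map $\pi$ on the net, and the other picks $P$ and a tuple of net points. The first player gains $\mathbb EP-\alpha_\Lambda(1-\eta)f_P$.

Given a mixed strategy of the second player, create $m$ variables for each net point. Spread the probability of each pure strategy evenly over the corresponding tuples of distinct variables. Apply (11) to this instance, and let $\pi$ map each net point to the empirical distribution of its $m$ variables in an optimal assignment. The expected gain is at least $-O(1/m)$, the error coming from sampling with replacement.

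Let $m\to\infty$. By compactness and the minimax theorem, some finitely supported random $\pi$ has nonnegative expected gain against every pure strategy. Extend it to $\mathcal V$ through nearest net points. □

### 5.2 Specification of the algorithm

We maximize $\Psi$ by the Frank–Wolfe method, as in [10], using one relaxation stage for each linear subproblem. The defects are controlled by Blackwell's approachability argument [2].

Fix $\eta\in(0,1)$, take $L$ from Lemma 5, and put $\eta'=\eta/(2d)$. Below, $C_1$ denotes constants that depend only on $\Lambda$ and $\eta$. The other parameters are a step size $t\in(0,1)$, integers $S$ and $K$, and the parameters of the relaxation stage.

Identify two letters with $\pm1$, and start from any assignment that uses only these letters. Let $V^0$ be the configuration of a constant assignment, with $N=1$. Stage $s=1,\dots,S$ is defined from $V^{s-1}$ as follows.

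*The ellipsoids.* Let $\Xi_i^+$ be the positive part of the symmetric matrix $\Xi(V_i^{s-1})$. Put $G_i=\Xi_i^+/|\Xi_i^+|+\eta'I$, with $0/0=0$. For $Y_i\in\mathcal H$ and $e=e_1$, the function $\langle G_i,\Xi(Y_i)\rangle$ equals $\langle Y_i,G_iY_i\rangle$ minus an affine function of $Y_ie_1$, and it is negative at zero. Completing the square gives $o_i\in\mathbb R^d$, an invertible $d\times d$ matrix $B_i$ and $R_i>0$, all bounded by $C_1$, such that

$$Y_i=o_ie_1^\top+B_iZ_i\quad\Longrightarrow\quad\langle G_i,\Xi(Y_i)\rangle=R_i^2(|Z_i|^2-1).\tag{12}$$

We write $Y(Z)$ for this change of variables. In particular, each $y(a)e_1^\top$ corresponds to $Z_i=z\,e_1^\top$ for a unit vector $z$.

*The linear subproblem.* Put

$$\mathcal L(Z)=\sum_cw_c\big\langle\nabla f_{P_c}(\Gamma_c(V^{s-1})),\ \Gamma_c(Y(Z))-\Gamma_c(V^{s-1})\big\rangle .$$

This is a constant plus a sum of terms of the forms $\langle Z_i,HZ_j\rangle$, with $i\ne j$ in a common constraint, and $\langle q,Z_ie_1\rangle$. Since $|V_i^{s-1}|\le C_1$ by (13) below, the coefficients contributed by $c$ have norm at most $C_1w_c$. Hence, for a $\delta$-diffuse instance, $\mathcal L=\text{const}+C_1Q$, where $Q$ comes from a $\delta$-system.

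*The dynamics.* Let $J$ be the set of sites that were impurities in an earlier stage. Set to zero all $W_{ij}$ and $b_i$ that involve a site of $J$. Run the relaxation stage for the resulting system with fresh labels, proposing only the letters $\pm1$ and suppressing all proposals at sites of $J$. With $Z_i=u(h_i)$ and $Y=Y(Z)$, define

$$V_i^s=\big(\sqrt{1-t}\,V_i^{s-1},\ \sqrt t\,Y_i\big),\qquad e^s=\big(\sqrt{1-t}\,e^{s-1},\ \sqrt t\,e_1\big).\tag{13}$$

The matrices $V^s$ are not additional state variables. They are functions of the labels and of the spins of the impurities of stages $1,\dots,s$, which stay frozen until the last stage. Thus the energy of each stage is a function of the current assignment, and its coefficients do not change during that stage. By induction, $V_i^s$ is determined by the labels, letters and constraints within distance $s$ of $i$.

*The last two stages.* Draw $\pi$ from Lemma 5 for the vector $e^S$. Use one more independent uniform label per site to define letters $\hat x_i\sim\pi(V_i^S)$. In stage $S+1$, the energy is the number of sites with $x_i\ne\hat x_i$. We perform $Kn$ steps at inverse temperature $\beta$, with the standard communication suppressed at all former impurities. The last stage is SA on $U$, with any deterministic non-decreasing schedule $\beta_t\ge\beta$.

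### 5.3 Performance guarantee

**Theorem 3** *For every $\Lambda$ and $\varepsilon>0$, the parameters of the algorithm of Sect. 5.2, including $\delta$, can be chosen as functions of $\Lambda$ and $\varepsilon$ so that the following holds for every $\delta$-diffuse instance. The last stage begins after $O_{\Lambda,\varepsilon}(n^2)$ single-variable Metropolis steps on $\mathcal A^n$, and at every time of that stage the state $X$ satisfies*

$$\mathbb E\,\mathrm{val}(X)\ge\alpha_\Lambda\,\mathrm{opt}-\varepsilon n .$$

*Proof* By (13), the moments and defects of $V^s$ are the convex combinations of those of $V^{s-1}$ and $Y$, with weights $1-t$ and $t$.

*Step 1: the defects.* Fix $i$, and let $\Delta_s$ be the distance from $\Xi(V_i^s)$ to the cone of negative semidefinite matrices. Thus $\Delta_0=0$ and $\Delta_{s-1}=|\Xi_i^+|$. Since $|Z_i|\le1$ and $\mathrm{tr}\,\Xi(Y_i)\ge-1$, (12) gives $\langle\Xi_i^+,\Xi(Y_i)\rangle\le\eta'\Delta_{s-1}$. Hence

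$$\Delta_s^2\le|(1-t)\Xi_i^++t\,\Xi(Y_i)|^2\le\big((1-t)\Delta_{s-1}+t\eta'\big)^2+C_1t^2\le(1-t)\Delta_{s-1}^2+t(\eta'^2+C_1t).$$

If $t$ is small enough, then $\Delta_s\le2\eta'=\eta/d$ for all $s$. So Lemma 5 applies to $V^S$.

*Step 2: the objective.* Condition on everything before stage $s$. An optimal assignment corresponds to some $Z^*=(z_ie_1^\top)_i$ with $|z_i|=1$. By concavity of the functions $f_P$,

$$\mathcal L(Z^*)\ge\mathrm{opt}-\Psi(V^{s-1}).$$

The sites of $J$ are decoupled from the others, so freezing them does not affect the law of the fields. Deleting their coefficients changes $Q$ by at most $4|J|$ on the product of unit balls. Apply Proposition 2, remove the conditioning, and use $\mathbb E|J|\le Spn$:

$$\mathbb E\mathcal L(Z)\ge\mathrm{opt}-\mathbb E\Psi(V^{s-1})-C_1\Big(8Sp+4\tau+\frac{12}k+\frac4{\beta\tau}\Big)n-o(n).\tag{14}$$

On the other hand, (10) gives

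$$\Psi(V^s)\ge\Psi(V^{s-1})+t\mathcal L(Z)-C_1t^2n .$$

Choose $t$ small enough for Step 1 and so that $C_1t\le\eta$. Choose $S$ so that $(1-t)^S\le\eta$. Then choose $p,\tau,k$, then $\beta$, and finally $\delta$, so that $Sp\le\eta$ and the error in (14) is at most $\eta n$. The gap $\mathrm{opt}-\mathbb E\Psi(V^s)$ is at most $n$ initially, and at each stage it is at most $1-t$ times the previous gap plus $2t\eta n$. Therefore

$$\mathbb E\Psi(V^S)\ge\mathrm{opt}-3\eta n .$$

*Step 3: the last two stages.* By Lemma 5, $\mathbb E\,\mathrm{val}(\hat x)\ge\alpha_\Lambda\mathrm{opt}-5\eta n$. In one step of stage $S+1$, a given unfrozen site moves to $\hat x_i$ with probability $1/(n|\mathcal A|)$, and it leaves $\hat x_i$ with probability at most $\exp(-\beta)/n$. At the end of the stage, it thus differs from $\hat x_i$ with probability at most $\exp(-K/|\mathcal A|)+|\mathcal A|\exp(-\beta)$.

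We take $K$ and $\beta$ large enough, before fixing $\delta$, that this probability and $\ln|\mathcal A|/\beta$ are both at most $\eta$. The frozen sites cost at most $\eta n$ in expectation. With Proposition 1, the total loss is at most $8\eta n$. It remains to take $\eta\le\varepsilon/8$. □

**Remark 1** A good solution cannot be hidden in local energies of this kind. Among $D$-regular graphs of arbitrarily large girth, some are bipartite, and others have no cut of relative size above $1/2+O(D^{-1/2})$. A rule of bounded radius with i.i.d. labels, and possibly shared randomness, cuts an edge with the same probability in both. Its ratio is therefore at most $1/2+O(D^{-1/2})$. The optimization is done by the dynamics.

**Remark 2** Diffuse instances are as hard as general ones. Let $d_i=\sum_{c\ni i}w_c$, let $\bar d$ be the mean of the $d_i$, and let $r$ be the largest arity. Replace variable $i$ by $M\max\{1,\lceil d_i/\bar d\rceil\}$ copies, spread each constraint evenly over the tuples of copies, and multiply the weights by $M/\bar d$. The new instance is $(1/M)$-diffuse, has $n'\le2Mn$ variables, and has total weight at least $n'/(2r)$. Its optimum is therefore at least $c_\Lambda n'$ for some $c_\Lambda>0$.

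Picking a random copy of each variable preserves the expected value, up to the scaling. The hardness results quoted in Sect. 1.1 thus apply to the setting of Theorems 2 and 3. Conversely, if $O_{\Lambda,\varepsilon}(n)$ copies in total are allowed, these theorems give the ratios $\alpha_{\rm GW}-\varepsilon$ and $\alpha_\Lambda-\varepsilon$ on every instance.

## 6 Conclusion

With single-spin moves and a uniformly random start, no control of the temperature improves the worst-case ratio of SA for weighted Max-Cut, or for diffuse Ising problems, beyond 1/2 in subexponential time. On diffuse instances whose optimum is proportional to $n$, three modulations of the energy, chosen without looking at the instance, bring the ratio arbitrarily close to $\alpha_{\rm GW}$. With local energies and a changing communication mechanism, SC approaches the ratio of the basic relaxation for every CSP on such instances.

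Our constants are very large, and we make no claim about practical performance. We have not determined whether sparse or very irregular instances can be handled without copying variables, or whether $O_\varepsilon(n\log n)$ steps suffice. Theorem 1 uses a large, although bounded, spread of degrees, and it does not determine the ratio of SA on regular graphs.
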